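# The risk of the solve-the-equation smoothing selector for circular kernel estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The circular version of the Sheather and Jones selector is defined through an equation that may have several roots. It also relies on a von Mises reference density that degenerates under rotational symmetry. This paper studies the expected integrated squared error of the resulting estimator. With the smallest root, the estimator is asymptotically efficient at every non-uniform density with a square-integrable second derivative, and it attains the rate $n^{-1}$ at the uniform density. With the largest root, which is a standard choice on the line, the risk at a fixed trigonometric polynomial can decay with an arbitrarily small exponent. The efficiency of the smallest root is not uniform. Over a Sobolev ball of order $\beta\ge2$, its maximal risk has exact order $(\log n)^{-9\beta/2}$, because a resonance can remove every useful root. Truncating one estimated ratio at the value given by Wirtinger's inequality eliminates this resonance. The maximal risk then has exact order $n^{-\min\{2\beta/(2\beta+3),\,4/5\}}$, which is the rate of the best smoothing parameter if and only if $\beta\ge6$.

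## 1 Introduction

Directions and times of day are recorded as points on a circle, and their density is often estimated with a von Mises kernel. The concentration of that kernel has to be chosen from the data. Available methods include cross-validation (Hall et al., 1987), a von Mises rule of thumb (Taylor, 2008), mixture references (Oliveira et al., 2012) and Fourier series plug-in rules (Tenreiro, 2022).

Ameijeiras-Alonso (2024) carried the direct and solve-the-equation rules of Sheather and Jones (1991) over to the circle. The second rule, started from a single von Mises reference, is the default of the accompanying software. That reference has a weakness with no counterpart on the line. If the density is invariant under a nontrivial rotation, the fitted von Mises density tends to the uniform one, and the pilot bandwidths do not tend to zero.

The simulations of Ameijeiras-Alonso (2024) show that the direct rule suffers in this situation, while the solve-the-equation rule does not. For model M14 and $n=100$, the average integrated squared errors ($\times100$) are 6.39 and 1.90, against a benchmark of 1.80. Both rules start from the same degenerate reference. This leads to the question studied here: for which densities is the solve-the-equation rule reliable, and which root of its equation should be used?

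Existing theory does not answer it. The results of Park and Marron (1990) and Sheather and Jones (1991) on the line, and of Tsuruta and Sagae (2020) for a direct rule on the circle, concern convergence in probability or in law of the bandwidth at a fixed smooth density. Loader (1999) showed that plug-in rules depend strongly on their pilot specification and can smooth away real features. Risk bounds are known for other selectors, such as that of Pham Ngoc (2019). To our knowledge, none has been obtained for the solve-the-equation rule.

Section 2 rewrites the rule as a level crossing problem. Section 3 gives the behaviour of the smallest root at a fixed density, and Section 4 considers the largest root. Section 5 obtains the maximal risk of the rule and of a truncated version. Section 6 contains some remarks. The proofs are in Appendices A, B and C.

## 2 The solve-the-equation selector

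Let $\Theta_1,\dots,\Theta_n$ be a random sample from a circular density $f$. We consider the estimator

$$\hat f_\kappa(\theta)=\frac1n\sum_{i=1}^nK_\kappa(\theta-\Theta_i),\qquad K_\kappa(\theta)=\frac{e^{\kappa\cos\theta}}{2\pi I_0(\kappa)}=\frac1{2\pi}\Big(1+2\sum_{j\ge1}\alpha_j(\kappa)\cos j\theta\Big),$$

where $\alpha_j=I_j/I_0$. As in Section 5.1 of Ameijeiras-Alonso (2024), a bandwidth $h$ is converted into the concentration $\kappa=1/h$. We use this conversion for every $h>0$, including pilot bandwidths.

Write

$$\phi_j=\mathbb Ee^{\mathrm ij\Theta_1},\qquad \hat\phi_j=\frac1n\sum_{i=1}^ne^{\mathrm ij\Theta_i},\qquad Z_j=n|\hat\phi_j|^2,\qquad A_s=\sum_{j\ge1}j^s|\phi_j|^2 .$$

For even $s$, the kernel estimator of $\psi_s=\int f^{(s)}f$ with pilot concentration $x$ equals $(-1)^{s/2}S_s(x)/(\pi n)$, where

$$S_s(x)=\sum_{j\ge1}j^s\alpha_j(x)Z_j .$$

The von Mises reference has the maximum likelihood concentration $\hat\kappa_0$, given by $\alpha_1(\hat\kappa_0)=|\hat\phi_1|$. Its value of $\pi n|\psi_s|$ is $P_s=n\sum_{j\ge1}j^s\alpha_j(\hat\kappa_0)^2$.

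Put $c_0=\sqrt\pi/2$, $c_4=3\sqrt{2\pi}$ and $c_6=15\sqrt{2\pi}$. For density estimation with a one-component reference, Algorithm 2 of Ameijeiras-Alonso (2024) first computes two pilot concentrations and an estimate of $\psi_4/|\psi_6|$,

$$a=(P_6/c_4)^{2/7},\qquad b=(P_8/c_6)^{2/9},\qquad \Lambda=\frac{S_4(a)}{S_6(b)} . \tag{2.1}$$

It then solves $h=\{c_0/S_4(x)\}^{2/5}$, where $1/x=(c_4\Lambda/c_0)^{2/7}h^{5/7}$. Eliminating $h$, the rule finds a solution $\hat x$ of

$$F(x):=x^{-7/2}S_4(x)=c_4\Lambda, \tag{2.2}$$

and returns

$$\hat\kappa=1/\hat h=\{S_4(\hat x)/c_0\}^{2/5}. \tag{2.3}$$

Almost surely, $F$ is continuous, $F(0+)=\infty$ and $F(\infty)=0$ (see Appendix A). The solutions therefore form a nonempty compact subset of $(0,\infty)$. Since $S_4$ is increasing, the **smallest root** $\hat h_{\min}$ corresponds to the largest $\hat x$. The **largest root** $\hat h_{\max}$ corresponds to the smallest $\hat x$.

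Thus $\hat h_{\min}$ is determined by the finest scale at which $F$ reaches a threshold, much as in the method of Lepski (1990).

The performance of a selector is measured by

$$\mathcal R_n(\hat h;f)=\mathbb E\,\mathrm{ISE}(1/\hat h),\qquad \mathrm{ISE}(\kappa)=\int_{-\pi}^{\pi}(\hat f_\kappa-f)^2,$$

where the same sample is used to select $\hat h$ and to compute the estimator.

## 3 Asymptotic results at a fixed density

The only assumption needed is the following.

**(A1)** $A_4<\infty$, that is, $f$ has a square-integrable second derivative.

If $f$ is not uniform, the asymptotically optimal bandwidth is $h_{\rm AMISE}=\{c_0/(nA_4)\}^{2/5}$, and

$$\inf_{h>0}\mathcal R_n(h;f)\sim\mathcal R_n(h_{\rm AMISE};f)\sim\frac5{4\pi}\,c_0^{4/5}A_4^{1/5}n^{-4/5}, \tag{3.1}$$

where the infimum is over non-random bandwidths.

**Theorem 1.** *Assume (A1). If $f$ is not uniform, then $\hat h_{\min}/h_{\rm AMISE}\to1$ in probability and*

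$$\frac{\mathcal R_n(\hat h_{\min};f)}{\inf_{h>0}\mathcal R_n(h;f)}\longrightarrow1 .$$

*If $f$ is uniform, then $\mathcal R_n(\hat h;f)=O(n^{-1})$ for every choice of root.*

No condition is placed on $\phi_1$, so Theorem 1 covers rotational symmetry of any order. The reference enters (2.2) only through the ratio $\Lambda$, whose numerator and denominator are both of order $n$ in probability, even if $a$ and $b$ remain bounded. The solution $\hat x$ therefore still diverges, and $\psi_4$ is estimated consistently.

The degeneracy of the reference does appear at second order.

**Theorem 2.** *Assume that $f$ is not uniform, $A_6<\infty$ and $\phi_1=0$. Let $Z=\frac12(1+|\phi_2|)N_1^2+\frac12(1-|\phi_2|)N_2^2$, with $N_1,N_2$ independent standard normal variables, and let*

$$\Lambda_\infty=\frac{\sum_jj^4\alpha_j\big((Z/c_4)^{2/7}\big)|\phi_j|^2}{\sum_jj^6\alpha_j\big((Z/c_6)^{2/9}\big)|\phi_j|^2}.$$

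*Then*

$$n^{2/7}\Big(\frac{\hat h_{\min}}{h_{\rm AMISE}}-1\Big)\ \xrightarrow{d}\ \frac15\Big(\frac{c_4\Lambda_\infty}{A_4}\Big)^{2/7}\Big(\frac{A_6}{A_4}-\frac1{\Lambda_\infty}\Big).$$

**Remark 1.** As a function of $Z$, the ratio $\Lambda_\infty$ is continuous, tends to $0$ at the origin and tends to $A_4/A_6$ at infinity. The limit in Theorem 2 is therefore non-degenerate and bounded above, so it is not normal. The rate $n^{-2/7}$ is slower than the rate $n^{-5/14}$ of Sheather and Jones (1991).

## 4 The root choice

On the line, it is customary to take the largest root (Park and Marron, 1990), and this is what the SAS procedure KDE does (SAS Institute, n.d.). Ameijeiras-Alonso (2024) uses a numerical root finder and does not prescribe a root. On the circle, the customary choice does not have the property in Theorem 1.

**Theorem 3.** *Let $k\ge31$ and $f(\theta)=(1+\cos k\theta)/(2\pi)$. There is $c>0$ such that, for large $n$,*

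$$\mathcal R_n(\hat h_{\max};f)\ge c\,n^{-25/(2k-11)} .$$

At each of these densities, the ratio $\mathcal R_n(\hat h_{\max};f)/\mathcal R_n(\hat h_{\min};f)$ grows at least as a power of $n$. The loss comes from samples whose first few trigonometric moments are unusually small. For them, (2.2) has an additional solution close to zero, which gives an almost uniform estimate. We do not claim that the constants 31 and 25 are sharp.

## 5 Maximal risk

For $\beta\ge2$ and $R>0$, let $\mathcal F(\beta,R)$ be the set of circular densities with $A_{2\beta}\le R^2$. With the best non-random bandwidth, the maximal risk over this class has order $n^{-4/5}$.

### 5.1 The original selector

**Theorem 4.** *There are constants $0<c<C<\infty$, depending only on $\beta$ and $R$, such that, for large $n$,*

$$c(\log n)^{-9\beta/2}\le\sup_{f\in\mathcal F(\beta,R)}\mathcal R_n(\hat h_{\min};f)\le C(\log n)^{-9\beta/2}.$$

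*The lower bound holds for every rule that selects a root of (2.2). Moreover, there are densities $f_n\in\mathcal F(\beta,R)$, with only two non-zero harmonics and with $\int(f_n-1/(2\pi))^2\ge c(\log n)^{-9\beta/2}$, under which all roots give $\hat\kappa\le n^{-1/20}$ with probability at least $1/2-o(1)$.*

To see the mechanism, write (2.2) as

$$F(x)=\Gamma F(a),\qquad \Gamma=P_6/S_6(b). \tag{5.1}$$

A strong harmonic of order $k$ produces a peak of $F$ at a point of order $k^2$. A weak first harmonic controls $a$, and can place it at the top of this peak. For large $k$, the pilot $b$ does not see the strong harmonic.

In that situation, the cancellation of smoothing bias by the diagonal terms (Jones and Sheather, 1991) makes $\Gamma$ very close to one, with an error of random sign. When that error is positive, the level $\Gamma F(a)$ passes above the peak and the useful roots disappear.

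### 5.2 The truncated selector

In the example just described, $\Lambda$ is almost of order $n$. However, $\Lambda$ estimates $A_4/A_6$, and $A_4\le A_6$ for every circular density. This is Wirtinger's inequality, which has no analogue on the line. It suggests the following modification.

**Algorithm 1.** *Truncated solve-the-equation selector.*

- *Step 1:* Compute $a$, $b$ and $\Lambda$ from (2.1).
- *Step 2:* Find the largest solution $\hat x$ of $F(x)=c_4\min(\Lambda,1)$.
- *Step 3:* Return $\hat h_{\rm T}=\{c_0/S_4(\hat x)\}^{2/5}$.

This selector has no tuning constant, and it coincides with $\hat h_{\min}$ whenever $\Lambda\le1$.

**Theorem 5.** *The conclusions of Theorem 1 hold for $\hat h_{\rm T}$. In addition, for every $\beta\ge2$ and $R>0$,*

$$\sup_{f\in\mathcal F(\beta,R)}\mathcal R_n(\hat h_{\rm T};f)\asymp n^{-\min\{2\beta/(2\beta+3),\ 4/5\}} .$$

**Corollary 1.** *The truncated selector attains the rate $n^{-4/5}$ uniformly over $\mathcal F(\beta,R)$ if and only if $\beta\ge6$. For $\beta=2$, its maximal risk has order $n^{-4/7}$.*

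The term 3 in the exponent comes from the power $7/2$ in (2.2). A harmonic of order $k$ lifts $F$ above a constant level only when $n|\phi_k|^2$ is at least of order $k^3$.

## 6 Concluding remarks

The solve-the-equation rule withstands the degeneracy of its reference at every fixed density satisfying (A1), provided that the smallest root is used. Its maximal risk is only logarithmic. Truncating the ratio $\Lambda$ at one makes the maximal risk polynomial and retains pointwise efficiency.

These results concern density estimation with the von Mises kernel and a one-component reference, with no restriction on the search interval. They assume continuous observations, so the advice to use the smallest root should not be applied to heavily rounded data without further study. The resonance in Theorem 4 requires a finely tuned first harmonic, and we make no claim that it is common at moderate sample sizes.

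## Appendix A. Auxiliary results

Throughout, $n$ is large and $f\in\mathcal F(\beta,R)$. The constants $c,C$ depend only on $\beta$, $R$ and any displayed subscripts. The symbol $\lambda$ denotes either $\Lambda$ or $\min(\Lambda,1)$. Unless otherwise stated, $\hat x$ is any solution of $F(x)=c_4\lambda$, and $T=S_4(\hat x)=c_0\hat\kappa^{5/2}$.

### A.1 The kernel coefficients

For $j\ge1$, the ratio $I_j(x)/I_{j-1}(x)$ is increasing in $x$ and lies between $\exp\{-\operatorname{arsinh}(j/x)\}$ and $\exp\{-\operatorname{arsinh}((j-\frac12)/x)\}$ (Amos, 1974). Hence $\alpha_j$ is increasing. Using $\operatorname{arsinh}u\le u$, and $\operatorname{arsinh}u\ge4u/5$ on $[0,1]$, we obtain

$$e^{-j^2/x}\le\alpha_j(x)\le\exp\Big(-\frac{2j^2}{5\max(x,j)}\Big). \tag{A.1}$$

It follows that, for $q\ge0$,

$$j^q\alpha_j(x)\le C_q(1+x)^{q/2},\qquad \sum_jj^q\alpha_j(x)\le C_q(1+x)^{(q+1)/2}. \tag{A.2}$$

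The power series of $I_j$ gives

$$\frac{(x/2)^j}{j!\,I_0(x)}\le\alpha_j(x)\le\frac{(x/2)^j}{j!}. \tag{A.3}$$

Since $Z_j\le n$, and $Z_1>0$ almost surely, (A.2) and (A.3) show that $F(\infty)=0$ and $F(0+)=\infty$.

Finally, let $x\to\infty$. The expansion of $I_j(x)$, applied also to $K_x^{(s)}(0)$ and $\int K_x^2$, gives, for fixed $j$ and $s\in\{4,6\}$,

$$\alpha_j(x)=1-\frac{j^2}{2x}+O(x^{-2}),\qquad \sum_jj^s\alpha_j(x)=\frac{c_s}2x^{(s+1)/2}\{1+O(x^{-1})\},\qquad \sum_j\alpha_j(x)^2\sim c_0\sqrt x. \tag{A.4}$$

### A.2 The empirical coefficients

Put

$$\xi_j=\sqrt n(\hat\phi_j-\phi_j),\qquad W=1+\sum_jj^{-6/5}|\xi_j|^2,\qquad U=\sum_jj^{-3}Z_j .$$

By Hoeffding's inequality, every moment of $\xi_j$ is bounded uniformly in $j$, $n$ and $f$. By Minkowski's inequality, the same holds for $W$. Note also that $U\le2nA_4+2W$.

Parseval's identity gives

$$\mathrm{ISE}(\kappa)=\frac1\pi\sum_j|\alpha_j(\kappa)\hat\phi_j-\phi_j|^2\le B(\kappa)+V(\kappa), \tag{A.5}$$

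where $B(\kappa)=\sum_j(1-\alpha_j(\kappa))^2|\phi_j|^2$ is decreasing and $V(\kappa)=n^{-1}\sum_j\alpha_j(\kappa)^2|\xi_j|^2$ is increasing. By (A.1), $B(\kappa)\le A_4/\kappa^2$. Together with (A.4) and dominated convergence, these facts also give (3.1).

By (A.2),

$$N(x):=\sum_jj^4\alpha_j(x)|\xi_j|^2\le CW(1+x)^{13/5},\qquad V(x)\le Cn^{-1}W(1+x)^{3/5}. \tag{A.6}$$

The densities in $\mathcal F(\beta,R)$ are uniformly bounded, and we use two consequences of this.

First, the density of $\cos\Theta_1$ is bounded in $L^{3/2}$, so a sum of three copies has a bounded density, by Young's inequality. If $m$ independent variables have densities bounded by $M$, their sum divided by $\sqrt m$ has a density bounded by $\sqrt2M$ (Rudelson and Vershynin, 2015, Theorem 1.2). Applying this to blocks of three observations,

$$\mathbb P(Z_1\le t)\le C\sqrt t,\qquad \mathbb EZ_1^{-2/5}\le C. \tag{A.7}$$

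Second, $|\phi_1|\le1-2\delta$ for a constant $\delta\in(0,1/2)$. The event $\mathcal E=\{|\hat\phi_1|\le1-\delta\}$ thus satisfies $\mathbb P(\mathcal E^c)\le Ce^{-cn}$. On $\mathcal E$ we have $\hat\kappa_0\le C|\hat\phi_1|$, so (A.3) yields, for $s\in\{6,8\}$,

$$Z_1\le P_s\le Z_1(1+CZ_1/n),\qquad a\asymp Z_1^{2/7},\qquad b\asymp Z_1^{2/9}. \tag{A.8}$$

In particular, on $\mathcal E$,

$$S_4(a)\le2nA_4+CWn^{26/35},\qquad\text{and either }\Lambda\le1\text{ or }a>b\ge c. \tag{A.9}$$

The last statement holds because $a\le b$ implies $S_4(a)\le S_6(b)$, while $a>b$ implies $Z_1\ge c$.

**Lemma 1.** *On $\mathcal E$, $\Lambda^{-1}\le C(1+U)^{1/4}(1+Z_1^{-2/7})$.*

*Proof.* Choose a constant $z_0\ge1$ such that $Z_1\ge z_0$ implies $a\ge b\ge1$.

If $Z_1\ge z_0$, then $S_4(a)\ge S_4(b)\ge e^{-1}$. Hölder's inequality and (A.2) give

$$S_6(b)\le S_4(b)^{63/64}S_{132}(b)^{1/64},\qquad S_{132}(b)\le CUb^{135/2}.$$

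Since $b\le CU^{2/9}$, we obtain $\Lambda^{-1}\le CU^{1/64}b^{135/128}\le CU^{1/4}$.

If $Z_1<z_0$, then $a$ is bounded and $b\le Ca^{7/9}$. By (A.3),

$$j^6\alpha_j(b)\le j^6C^j(j!)^{-2/9}\alpha_j(a)^{7/9}\le C\{j^4\alpha_j(a)\}^{7/9}(j^{-3})^{2/9}.$$

Hölder's inequality gives $S_6(b)\le CS_4(a)^{7/9}U^{2/9}$. As $S_4(a)\ge\alpha_1(a)Z_1\ge cZ_1^{9/7}$, it follows that $\Lambda^{-1}\le CU^{2/9}Z_1^{-2/7}$. ∎

The next lemma shows that no root undersmooths. Write $\kappa_n=(nA_4/c_0)^{2/5}$.

**Lemma 2.** *For each $\varepsilon\in(0,1]$ there is a random variable $Y\ge1$ such that every root satisfies $\hat\kappa\le\max\{(1+\varepsilon)\kappa_n,Y\}$, and*

$$\mathbb E(WY^{3/5})\le C_\varepsilon(1+nA_4)^{7/40}.$$

*Consequently, $\mathbb EV(Y)\le C_\varepsilon n^{-1}(1+nA_4)^{7/40}$ and $\mathbb EV(\hat\kappa)\le Cn^{-4/5}$.*

*Proof.* By Minkowski's inequality, $\sqrt T\le\sqrt{nA_4}+\sqrt{N(\hat x)}$. Hence either $T\le(1+\varepsilon)nA_4$, which gives $\hat\kappa\le(1+\varepsilon)\kappa_n$, or

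$$c_4\lambda\hat x^{7/2}=T\le C_\varepsilon W(1+\hat x)^{13/5}.$$

In the second case, $1+\hat x\le C_\varepsilon\{W(1+\Lambda^{-1})\}^{10/9}$. Inserting this in the bound for $T$,

$$\hat\kappa\le Y:=C_\varepsilon W^2(1+\Lambda^{-1})^{7/6}.$$

On $\mathcal E$, Lemma 1 gives

$$WY^{3/5}\le C_\varepsilon W^{11/5}(nA_4+W)^{7/40}(1+Z_1^{-1/5}).$$

Its expectation has the required order, by (A.7) and the Cauchy–Schwarz inequality.

On $\mathcal E^c$ we have $Z_1\ge n/4$, $a\ge1$ and $S_4(a)\ge1$. By (A.1), $\hat\kappa_0\le C/(1-|\hat\phi_1|)$. Then (A.2) bounds $\Lambda^{-1}$ by a fixed power of $n/(1-|\hat\phi_1|)$, up to a constant. For fixed $m$,

$$1-|\hat\phi_1|^2=n^{-2}\sum_{i,l}\{1-\cos(\Theta_i-\Theta_l)\}\ge cn^{-2}D_m^2,$$

where $D_m$ is the largest circular distance from $\Theta_1$ to $\Theta_2,\dots,\Theta_m$. Since $\mathbb P(D_m\le t)\le(Ct)^{m-1}$ and $m$ is arbitrary, each moment of $\Lambda^{-1}\mathbb 1_{\mathcal E^c}$ grows at most polynomially in $n$. By the Cauchy–Schwarz inequality, the contribution of $\mathcal E^c$ is exponentially small.

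The last two assertions follow from (A.6) and $V(\hat\kappa)\le V(2\kappa_n)+V(Y)$. ∎

The bias bound depends on the choice of root.

**Lemma 3.** *If $\hat x$ is the largest solution of $F(x)=c_4\lambda$, then*

$$B(\hat\kappa)\le CW\Big\{\frac{\sqrt{\hat\kappa}}n+\Big(\frac{1+\lambda}n\Big)^{2\beta/(2\beta+3)}\Big\}.$$

*Proof.* We have $S_4(x)\le T$ for $x\le\hat x$, and $S_4(x)<c_4\lambda x^{7/2}$ for $x>\hat x$. By (A.1), $\sum_{j\le J}j^4Z_j\le eS_4(J^2)$. Put $L=1+\lambda$. Since $n|\phi_j|^2\le2Z_j+2|\xi_j|^2$, it follows that, for $J\ge1$,

$$n\sum_{j\le J}j^4|\phi_j|^2\le CW(T+LJ^7).$$

Let $J_0=(T/L)^{1/7}$. If $J_0\ge1$, the frequencies $j\le J_0$ contribute at most $CW\hat\kappa^{-2}T/n=CW\sqrt{\hat\kappa}/n$ to $B(\hat\kappa)$.

Cover the remaining frequencies by dyadic blocks $(J/2,J]$ with $J\ge\max(1,J_0)$. Each block contributes at most $C\min\{WLJ^3/n,\ J^{-2\beta}\}$. These terms sum to at most $CW(L/n)^{2\beta/(2\beta+3)}$. ∎

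## Appendix B. Results at a fixed density

In this appendix, constants may also depend on $f$.

### B.1 Proof of Theorem 1

The argument applies to both values of $\lambda$, so it also proves the first assertion of Theorem 5.

If $f$ is uniform, then $B=0$ and $\kappa_n=0$. Lemma 2 bounds the risk by $\mathbb EV(Y)=O(n^{-1})$.

Suppose now that $\phi_k\ne0$ for some $k\ge1$, and fix $\varepsilon\in(0,1/2)$. The event $\mathcal G=\mathcal E\cap\{W\le n^{1/10}\}$ satisfies $\mathbb P(\mathcal G^c)=O(n^{-q})$ for every $q$. On $\mathcal G$, we have $|\hat\phi_j-\phi_j|^2\le j^{6/5}n^{-9/10}$.

By (A.9), $S_4(a)\le Cn$ on $\mathcal G$, and either $\Lambda\le1$ or $S_6(b)\ge\alpha_k(c)Z_k\ge cn$. Hence $\lambda\le C$ on $\mathcal G$.

Choose a fixed $x_0$ with $\sum_jj^4\alpha_j(x_0)|\phi_j|^2>(1-\varepsilon)A_4$. On $\mathcal G$, for large $n$, we have $S_4(x_0)\ge(1-\varepsilon)nA_4$, and so $F(x_0)>c_4\lambda$. The largest solution therefore exceeds $x_0$. This gives

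$$\hat\kappa\ge\kappa_-:=(1-\varepsilon)\kappa_n\qquad\text{on }\mathcal G.$$

Let $\mathcal H=\mathcal G\cap\{Y\le\kappa_n\}$ and $\kappa_+=(1+\varepsilon)\kappa_n$. By Lemma 2 and Markov's inequality, $\mathbb P(Y>\kappa_n)=O(n^{7/40-6/25})\to0$. On $\mathcal H$ we have $\hat\kappa\in[\kappa_-,\kappa_+]$, which proves the convergence in probability.

By the monotonicity of $\alpha_j$,

$$\mathbb E\Big[\mathbb 1_{\mathcal H}\int(\hat f_{\hat\kappa}-\hat f_{\kappa_n})^2\Big]\le\frac1\pi\sum_j\{\alpha_j(\kappa_+)-\alpha_j(\kappa_-)\}^2\Big(|\phi_j|^2+\frac1n\Big)\le\{C\varepsilon+o(1)\}n^{-4/5}.$$

For the terms with $|\phi_j|^2$ we used (A.4) and dominated convergence. For the others we used $(u-v)^2\le u^2-v^2$ when $u\ge v\ge0$, and then (A.4).

On $\mathcal H^c$, we use $\mathrm{ISE}(\hat\kappa)\le B(\hat\kappa)+V(\kappa_+)+V(Y)$. The three terms satisfy

$$\mathbb E[B(\hat\kappa)\mathbb 1_{\mathcal H^c}]\le B(\kappa_-)\mathbb P(\mathcal H^c)+A_0\mathbb P(\mathcal G^c),$$

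$$\mathbb E[V(\kappa_+)\mathbb 1_{\mathcal H^c}]\le Cn^{-4/5}\mathbb P(\mathcal H^c)^{1/2},\qquad \mathbb EV(Y)=O(n^{-33/40}).$$

The second bound holds because $V(\kappa_+)$ has $L^2$ norm $O(n^{-4/5})$, by Minkowski's inequality. All three are $o(n^{-4/5})$, and in the same way so is $\mathbb E[\mathrm{ISE}(\kappa_n)\mathbb 1_{\mathcal H^c}]$. The triangle inequality, followed by $\varepsilon\to0$ and (3.1), completes the proof. ∎

### B.2 Proof of Theorem 2

The covariance matrix of $(\cos\Theta_1,\sin\Theta_1)$ has eigenvalues $(1\pm|\phi_2|)/2$. Hence $Z_1\to Z$ in law. Also, $S_s(x)/n\to\sum_jj^s\alpha_j(x)|\phi_j|^2$ in probability, locally uniformly in $x$. By (A.8), $\Lambda\to\Lambda_\infty$ in law.

Theorem 1 gives $T/(nA_4)\to1$ in probability, and therefore

$$\hat x=\Big(\frac{nA_4}{c_4\Lambda}\Big)^{2/7}\{1+o_p(1)\}. \tag{B.1}$$

We expand $S_4(x)$ at $x=tn^{2/7}$, uniformly for $t$ in a compact subset of $(0,\infty)$, using $Z_j=|\sqrt n\phi_j+\xi_j|^2$. There are three parts.

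1. By (A.1), (A.4) and dominated convergence, the deterministic part is $nA_4-nA_6/(2x)+o(n^{5/7})$.

2. The cross term is bounded by $2\sqrt n\sum_jj^4\alpha_j(x)|\phi_j||\xi_j|$, which is increasing in $x$. Separate finitely many frequencies and apply the Cauchy–Schwarz inequality to the rest. Since $A_6<\infty$ and $\sum_jj^2\alpha_j(x)^2=O(x^{3/2})$, its expectation is $o(\sqrt n\,x^{3/4})=o(n^{5/7})$.

3. The remaining part is $N(x)$, whose mean is $\frac12c_4x^{5/2}\{1+o(1)\}$. We have
$$\operatorname{Cov}(|\xi_j|^2,|\xi_l|^2)=|\phi_{j-l}-\phi_j\bar\phi_l|^2+|\phi_{j+l}-\phi_j\phi_l|^2+O(n^{-1}),$$
uniformly in $j,l$, and the main terms form a symmetric matrix with bounded row sums. Thus $\operatorname{Var}N(x)=O(x^{9/2}+x^5/n)$. Hence $N(x)=\frac12c_4x^{5/2}+o_p(n^{5/7})$, and this is uniform in $t$ because $N$ is increasing.

Combining these expansions with (B.1),

$$\frac T{nA_4}-1=\frac1{2\hat x}\Big(\frac1\Lambda-\frac{A_6}{A_4}\Big)+o_p(n^{-2/7}).$$

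The result follows from $\hat h_{\min}/h_{\rm AMISE}=\{T/(nA_4)\}^{-2/5}$. ∎

### B.3 Proof of Theorem 3

Put $\tau=n^{-1/(2k-11)}$ and consider the event

$$\mathcal D=\big\{\tau^9/2<Z_1\le\tau^9,\quad Z_j\le\tau^{11-2j}\ \ (2\le j\le5),\quad W\le1/\tau\big\}.$$

Since $k>10$, the real and imaginary parts of $\xi_1,\dots,\xi_5$ are uncorrelated, with variance $1/2$. Under the corresponding normal law, $Z_1,\dots,Z_5$ are independent standard exponential variables. The conditions on them then have probability of order $\tau^{9+7+5+3+1}=\tau^{25}$.

These conditions define a difference of two convex sets. For normalized sums of bounded independent and identically distributed vectors with non-singular covariance, the normal approximation over convex sets has error $O(n^{-1/2})$ (Bentkus, 2003). This error is $o(\tau^{25})$ when $k\ge31$. As $\mathbb P(W>1/\tau)=O(\tau^{26})$, we obtain $\mathbb P(\mathcal D)\ge c\tau^{25}$.

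On $\mathcal D$, (A.8) gives $a\asymp\tau^{18/7}$ and $b\asymp\tau^2$. By (A.3),

$$S_4(b)\le S_6(b)\le C(\tau^{11}+W\tau^{12}+n\tau^{2k})\le C\tau^{11},\qquad S_4(a)\ge caZ_1\ge c\tau^{81/7}.$$

Thus $\Lambda\ge c\tau^{4/7}$, while $F(b)\le C\tau^4$. Since $F(0+)=\infty$, equation (2.2) has a solution below $b$.

The largest root therefore has $T\le C\tau^{11}$, so its concentration tends to zero. The $k$th term of (A.5) then gives $\mathrm{ISE}\ge c$ on $\mathcal D$. ∎

## Appendix C. Results on the maximal risk

### C.1 The upper bound in Theorem 4

By Lemma 2, it suffices to bound the expectation of $B(\hat\kappa)$. Since $B\le R^2$, we may work on $\mathcal E$. There are three cases.

*Case 1: $\Lambda\le\sqrt n$.* Lemmas 2 and 3 bound the contribution of this case by a negative power of $n$.

*Case 2: $\Lambda>\sqrt n$ and $\hat x\ge1$.* Here $T\ge c_4\sqrt n$. Hence $\hat\kappa\ge cn^{1/5}$ and $B(\hat\kappa)\le Cn^{-2/5}$.

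*Case 3: $\Lambda>\sqrt n$ and $\hat x<1$.* By (A.9), $a>b\ge c$. By (A.8), $\Gamma\le P_6/\{\alpha_1(b)Z_1\}\le C$. As $\hat x$ is the largest solution of (5.1), we have $F(x)\le CF(a)$ for all $x\ge1$. Therefore, for $J\ge1$,

$$\sum_{j\le J}j^4Z_j\le eS_4(J^2)\le CS_4(a)(J^2/a)^{7/2}.$$

By (A.2), $\alpha_j(a)\le C(a/j^2)^4$. Summing over dyadic blocks, the frequencies $j>M\sqrt a$ contribute at most $CS_4(a)/M$ to $S_4(a)$. Fix $M$ so large that this is at most $S_4(a)/2$. Then (A.1) gives

$$S_6(b)\ge e^{-M^2a/b}\sum_{j\le M\sqrt a}j^4Z_j\ge\tfrac12e^{-M^2a/b}S_4(a).$$

Since $\Lambda>\sqrt n$, it follows that $a/b\ge c\log n$. By (A.8), $a/b\asymp b^{2/7}$, so $b\ge c(\log n)^{7/2}$.

Now put $J^2=\frac14b\log n$. Then $c(\log n)^{9/2}\le J^2\le Cn^{2/9}\log n$, and $\alpha_j(b)\ge n^{-1/4}$ for $j\le J$. Using (A.9),

$$\sum_{j\le J}Z_j\le n^{1/4}S_6(b)\le n^{-1/4}S_4(a)\le CWn^{3/4}.$$

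Also, $\sum_{j\le J}|\xi_j|^2\le WJ^{6/5}\le CWn^{3/4}$. Consequently,

$$B(\hat\kappa)\le\sum_j|\phi_j|^2\le CWn^{-1/4}+R^2J^{-2\beta}\le CWn^{-1/4}+C(\log n)^{-9\beta/2}.$$

Taking expectations completes the proof. ∎

### C.2 The lower bound in Theorem 4

*Step 1: the peak.* For large $k$, let $x_k$ maximize $\ell_k(x)=x^{-7/2}\alpha_k(x)$ over $(0,\infty)$. By (A.1), $\ell_k(k^2)\ge k^{-7}/e$. On the other hand:

- $\ell_k(x)\le x^{-7/2}$ for all $x$;
- $\ell_k(x)\le Cx^{1/2}k^{-8}$ for $x\ge1$, by (A.2);
- $\ell_k(x)\le1/k!$ for $x\le1$, by (A.3).

Hence $x_k\asymp k^2$ and $\ell_k(x_k)\asymp k^{-7}$.

Let $\vartheta$ have density $K_x$. Differentiating $\alpha_k(x)=\mathbb E\cos k\vartheta$ gives

$$\alpha_k'=\operatorname{Cov}(\cos k\vartheta,\cos\vartheta),\qquad \alpha_k''=\mathbb E[(\cos k\vartheta-\alpha_k)(\cos\vartheta-\alpha_1)^2].$$

Since $\operatorname{Var}(\cos\vartheta)=O(x^{-2})$, we have $|\ell_k''(x)|\le Cx^{-11/2}$ for $x\ge1$. As $\ell_k'(x_k)=0$,

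$$\ell_k(x)\ge\ell_k(x_k)\{1-C(x/x_k-1)^2\}\qquad\text{for }|x/x_k-1|\le1/2. \tag{C.1}$$

*Step 2: the density.* Let $k=\lceil D(\log n)^{9/4}\rceil$, where $D$ is a large constant. Put $z=c_4x_k^{7/2}$ and $A=Rk^{-\beta}/2$, and define

$$f_n(\theta)=\frac1{2\pi}\Big(1+2\sqrt{z/n}\,\cos\theta+2A\cos k\theta\Big).$$

For large $n$, this is a density in $\mathcal F(\beta,R)$, and $2\pi f_n\to1$ uniformly.

Put $b_0=(z/c_6)^{2/9}\asymp k^{14/9}$ and $b_+=b_0(1+b_0^{-2})$. Since $Z_1/z=1+O_p(z^{-1/2})$, (A.8) gives

$$a/x_k=1+O_p(b_0^{-9/4}),\qquad b/b_0=1+O_p(b_0^{-9/4}). \tag{C.2}$$

In particular, $|b/b_0-1|\le b_0^{-2}$ with probability tending to one.

We have $k/b_+\to0$ and $k^2/b_+\ge cD^{4/9}\log n$, with $c$ independent of $D$. By (A.1), we can fix $D$ so that $\alpha_k(b_+)\le n^{-2}$.

*Step 3: the sign of $\Gamma-1$.* Let $w_j=j^6\alpha_j(b_+)$ for $j\notin\{1,k\}$, and $w_1=w_k=0$. Define

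$$\Delta=\sum_jw_j(Z_j-1)=\frac2n\sum_{i<l}H(\Theta_i,\Theta_l),\qquad H(\theta,\theta')=\sum_jw_j\cos j(\theta-\theta').$$

The kernel $H$ is degenerate under $f_n$. Put $G(\theta,\theta')=\mathbb E[H(\Theta_1,\theta)H(\Theta_1,\theta')]$. Theorem 1 of Hall (1984) states that such a statistic is asymptotically normal, once divided by its standard deviation, if

$$\frac{\mathbb EG^2+n^{-1}\mathbb EH^4}{(\mathbb EH^2)^2}\to0 .$$

The dependence of $f_n$ on $n$ is absorbed into $H$ by a quantile transformation.

Here $\mathbb EH^2\asymp\sum w_j^2\asymp b_0^{13/2}$, by (A.1) and (A.2). The quantity $\mathbb EG^2$ is the trace of the fourth power of the integral operator with kernel $H$ on $L^2(f_n)$. As $f_n$ is bounded, it is at most $C\sum w_j^4\le Cb_0^{25/2}$. Finally, $\mathbb EH^4\le(\sum w_j)^4$ is bounded by a power of $\log n$.

The condition therefore holds, and $\operatorname{Var}\Delta\asymp b_0^{13/2}$. Hence

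$$\mathbb P(\Delta\le-b_0^3)\to1/2. \tag{C.3}$$

When $b\le b_+$, monotonicity gives

$$S_6(b)\le\alpha_1(b)Z_1+\sum_jw_j+\Delta+k^6/n .$$

By (A.4), (A.8) and (C.2),

$$\alpha_1(b)Z_1=Z_1-\tfrac12c_6b^{7/2}+O_p(b_0^{5/2}),\qquad \sum_jw_j=\tfrac12c_6b^{7/2}+O_p(b_0^{5/2}).$$

The terms of order $b^{7/2}$ cancel, leaving $S_6(b)\le Z_1+\Delta+O_p(b_0^{5/2})$. Since $P_6\ge Z_1$ and $z\asymp b_0^{9/2}$, (C.3) shows that

$$\Gamma\ge1+cb_0^{-3/2} \tag{C.4}$$

with probability at least $1/2-o(1)$.

*Step 4: absence of useful roots.* Put $U_0=\sum_{j\ne k}j^{-3}Z_j=O_p(z)$ and $\Pi=k^4Z_k\ell_k(x_k)$. With probability tending to one, $\Pi\ge cnk^{-2\beta-3}$. By (A.2),

$$\sup_{x\ge n^{-1/5}}F(x)\le\Pi+Cn^{7/10}U_0=\Pi\{1+o_p(b_0^{-3/2})\}.$$

By (C.1) and (C.2), $F(a)\ge\Pi\{1-O_p(b_0^{-9/2})\}$. Together with (C.4), this shows that, with probability at least $1/2-o(1)$, equation (5.1) has no solution in $[n^{-1/5},\infty)$.

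On that event, (A.3) gives $T\le Cn^{-1/5}U_0+k^4n^{1-k/5}$ for every root. Apart from an event of vanishing probability, all roots then have $\hat\kappa\le n^{-1/20}$. It follows that $\alpha_k(\hat\kappa)\le A/2$, and (A.5) yields

$$\mathrm{ISE}(\hat\kappa)\ge A^2/(4\pi)\ge c(\log n)^{-9\beta/2}. \qquad ∎$$

### C.3 Proof of Theorem 5

The first assertion was proved in Section B.1. The upper bound follows from (A.5) and Lemmas 2 and 3, since $\lambda\le1$ and $\mathbb E(W\sqrt{\hat\kappa})\le Cn^{1/5}$.

A lower bound of order $n^{-4/5}$ follows from the first assertion and (3.1), applied to any fixed non-uniform density in the class.

For the other lower bound, let $k=\lfloor n^{1/(2\beta+3)}\rfloor$ and $A^2=\varepsilon k^3/n$, with $0<\varepsilon\le\min(1,R^2)$. For large $n$,

$$f(\theta)=\frac{1+2A\cos k\theta}{2\pi}$$

belongs to $\mathcal F(\beta,R)$, and $U\le2W+2$. By Lemma 1 and (A.7), there are constants $\lambda_0>0$ and $w<\infty$, independent of $\varepsilon$ and $n$, such that

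$$\mathbb P(\lambda\ge\lambda_0,\ W\le w)\ge1/2 .$$

On this event, (A.2) and (A.6) give

$$S_4(x)\le2nA^2k^4\alpha_k(x)+2N(x)\le C\varepsilon(1+x)^{7/2}+Cw(1+x)^{13/5}.$$

Fix $\varepsilon$ small enough. Then $F(x)<c_4\lambda_0$ for all $x$ larger than some constant. Hence $\hat x\le C$ and $\hat\kappa\le C$.

By (A.3), $\alpha_k(\hat\kappa)\le C^k/k!\le A/2$ for large $n$. By (A.5), the risk is at least $A^2/(8\pi)$, which has order $n^{-2\beta/(2\beta+3)}$. ∎

## References

Ameijeiras-Alonso, J. (2024). A reliable data-based smoothing parameter selection method for circular kernel estimation. *Statistics and Computing* 34, 73. Section and algorithm numbers refer to arXiv:2211.10212.

Amos, D. E. (1974). Computation of modified Bessel functions and their ratios. *Mathematics of Computation* 28, 239–251.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *Journal of Statistical Planning and Inference* 113, 385–402.

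Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis* 14, 1–16.

Hall, P., G. S. Watson, and J. Cabrera (1987). Kernel density estimation with spherical data. *Biometrika* 74, 751–762.

Jones, M. C. and S. J. Sheather (1991). Using non-stochastic terms to advantage in kernel-based estimation of integrated squared density derivatives. *Statistics & Probability Letters* 11, 511–514.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications* 35, 454–466.

Loader, C. R. (1999). Bandwidth selection: classical or plug-in? *The Annals of Statistics* 27, 415–438.

Oliveira, M., R. M. Crujeiras, and A. Rodríguez-Casal (2012). A plug-in rule for bandwidth selection in circular density estimation. *Computational Statistics & Data Analysis* 56, 3898–3908.

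Park, B. U. and J. S. Marron (1990). Comparison of data-driven bandwidth selectors. *Journal of the American Statistical Association* 85, 66–72.

Pham Ngoc, T. M. (2019). Adaptive optimal kernel density estimation for directional data. *Journal of Multivariate Analysis* 173, 248–267.

Rudelson, M. and R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices* 2015, 9594–9617.

SAS Institute (n.d.). *SAS/STAT User's Guide*. The KDE Procedure: Bandwidth Selection.

Sheather, S. J. and M. C. Jones (1991). A reliable data-based bandwidth selection method for kernel density estimation. *Journal of the Royal Statistical Society, Series B* 53, 683–690.

Taylor, C. C. (2008). Automatic bandwidth selection for circular density estimation. *Computational Statistics & Data Analysis* 52, 3493–3500.

Tenreiro, C. (2022). Kernel density estimation for circular data: a Fourier series-based plug-in approach for bandwidth selection. *Journal of Nonparametric Statistics* 34, 377–406.

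Tsuruta, Y. and M. Sagae (2020). Theoretical properties of bandwidth selectors for kernel density estimation on the circle. *Annals of the Institute of Statistical Mathematics* 72, 511–530.
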